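\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newcommand{\alg}{\texttt{alg}}
\newcommand{\rnd}{\texttt{round}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Stop}{\mathrm{Stop}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Pandora with an Inaccurate Joint Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Pandora's box when the prior may be wrong about independence itself. The values may be arbitrarily correlated, provided that their joint distribution function is within $\eps$ of a given product prior. We determine how much of the utility promised by the prior is lost. With $n$ boxes, a truncated form of Weitzman's rule loses $\Theta(\min\{n\eps,\sqrt\eps\})$ in the worst case. The best possible loss is $\Theta(\min\{n\eps,\eps^{2/3}\})$, and the improvement comes from rounding the reservation prices. For optimal stopping, where earlier values cannot be recalled, the worst loss over all $n$ is $\eps\cdot 2^{\Theta(\sqrt{\log(1/\eps)})}$.
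\end{abstract}

\section{Introduction}

In Pandora's box, a searcher faces $n$ closed boxes. Box $i$ hides a value $X_i\in[0,1]$, which she can see by paying $c_i\ge0$. She opens boxes one at a time, stops when she likes, and keeps the best value found. If she opens the set $O$, her utility is
\[
\max_{i\in O}X_i-\sum_{i\in O}c_i,
\]
where an empty maximum is $0$.

Suppose that the values follow a known product distribution $\D=D_1\times\dots\times D_n$. The \emph{reservation price} $\sigma_i$ solves $\E[(X_i-\sigma_i)_+]=c_i$, with $\sigma_i=1$ when $c_i=0$. These prices determine an optimal algorithm.

\begin{lemma}[\cite{weitzman,kww}]\label{lm:weitzman}
Let $\kappa_i=\min\{\sigma_i,X_i\}$. The optimal expected utility under $\D$ is $\OPT(\D)=\E[\max\{0,\kappa_1,\dots,\kappa_n\}]$. It is attained by going through the boxes from the highest reservation price to the lowest, and continuing as long as the best value in hand (initially $0$) is at most the next price.
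\end{lemma}

The rule is Weitzman's~\cite{weitzman}, and we use the accounting of Kleinberg, Waggoner and Weyl~\cite{kww}. Following work of D\"utting and Kesselheim~\cite{dk} on prophet inequalities, Banihashem et al.~\cite{source} showed that the rule loses $O(n\eps)$ when each $D_i$ is wrong by $\eps$ in Kolmogorov distance. This is the closest earlier result. Its proof exchanges one marginal at a time, and it needs the true values to be independent. For correlated values, constant-factor approximations to the best fixed-order algorithm are known in the cost-minimization version~\cite{cgttz,gt,bhz}. Robustness to correlation has also been studied in total variation distance for mechanism design~\cite{makur}, and under pairwise independence for prophet inequalities~\cite{aw}.

We ask what happens when the Kolmogorov error is in the \emph{joint} distribution function. Thus the prior predicts every probability $\Pr[X_1\le z_1,\dots,X_n\le z_n]$ to within $\eps$, and nothing else is assumed. This is much weaker than closeness in total variation, since it even allows one value to be a function of another. Can the searcher still collect nearly $\OPT(\D)$, however many boxes there are? Should she still follow Weitzman's rule?

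We answer both questions with bounds that are tight in $n$ and $\eps$. The loss can be made independent of $n$, but Weitzman's rule does not give the best exponent. We also answer the corresponding question for the stopping problem behind prophet inequalities. We know of no earlier bounds in this model.

Our upper bounds use sandwiching by combinations of test functions, a method from pseudorandomness~\cite{bazzi,dett}. We also borrow truncated inclusion--exclusion~\cite{eglnv}, color coding~\cite{ayz}, and the idea of cutting off long searches~\cite{ghtz}. The rate $\sqrt\eps$ parallels the classical relation between convex-set and box discrepancy in the plane~\cite{kn}. The function analyzed in Section~\ref{sec:stop} is a decision list, related to Beigel's ODD-MAX-BIT~\cite{beigel}.

\section{Preliminaries and notation}

The prior $\D$ is a product distribution on $[0,1]^n$, and the truth $\PP$ is any distribution on $[0,1]^n$. Both may have atoms. An \emph{orthant} is a function of the form $\one{X_i\le z_i\text{ for all }i}$, with $z\in\mathbb R^n$. We write $\Delta(f)=\E_\PP f-\E_\D f$ and define
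\[
d_K(\PP,\D)=\sup_{f\text{ an orthant}}|\Delta(f)|.
\]
Throughout, $n\ge2$, $0<\eps\le1/32$ and $d_K(\PP,\D)\le\eps$. All implied constants are absolute. We write $\OPT(\PP)$ for the utility of the best adaptive algorithm that knows $\PP$.

The \emph{weight} $\|f\|$ is the infimum of $\sum_j|\lambda_j|$ over representations of $f$ as a finite combination $\sum_j\lambda_jf_j$ of orthants. Products of orthants are orthants, so $\|fg\|\le\|f\|\|g\|$. Also $|f|\le\|f\|$ pointwise and $|\Delta(f)|\le\eps\|f\|$. Hence, for an event $E$,
\begin{equation}\label{eq:sandwich}
|f-g|\le C\,\mathbf 1_E\quad\Longrightarrow\quad|\Delta(f)|\le\eps\|g\|+C\big(\PP(E)+\D(E)\big).
\end{equation}

Given a threshold vector $\tau$, label the boxes so that $\tau_1\ge\dots\ge\tau_n$, and let $Y_i=\max\{0,X_1,\dots,X_i\}$. As in~\cite{source}, $\alg_\tau$ goes through the boxes in this order and opens box $i$ exactly when $Y_{i-1}\le\tau_i$. Its expected utility is $W_\tau(\cdot)$. Put
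\[
a_i=\D(Y_{i-1}\le\tau_i),\qquad b_i=\D(Y_i\le\tau_i),\qquad\text{so that}\quad a_i\ge b_i\ge a_{i+1}.
\]
For $\delta>0$, the \emph{truncation} $\tau^\delta$ keeps the boxes $1,\dots,N$ that have $a_i\ge\delta$ and never opens the others. We write $\hat\sigma=\sigma^\eps$.

Truncation is needed for a bound independent of $n$. If the boxes are fair bits of cost $1/4$, and $\PP$ moves an $\eps$ fraction of the mass to the all-zero vector, then $\alg_\sigma$ loses at least $n\eps/4$.

\section{Main results}

Our first theorem gives the sensitivity of Weitzman's rule.

\begin{theorem}\label{thm:weitzman}
We have
\[
|W_{\hat\sigma}(\PP)-\OPT(\D)|\le O(\min\{n\eps,\sqrt\eps\}).
\]
For all $n$ and $\eps$, there is an instance in which $W_\sigma(\PP)=W_{\hat\sigma}(\PP)\le\OPT(\D)-\Omega(\min\{n\eps,\sqrt\eps\})$.
\end{theorem}

A different algorithm has a better exponent, and even knowledge of $\PP$ would not improve its guarantee.

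\begin{theorem}\label{thm:optimal}
There is a randomized algorithm that, given $\D$, the costs and $\eps$, has expected utility at least
\[
\OPT(\D)-O(\min\{n\eps,\eps^{2/3}\})
\]
under $\PP$. For all $n$ and $\eps$, there is an instance in which $\OPT(\PP)\le\OPT(\D)-\Omega(\min\{n\eps,\eps^{2/3}\})$.
\end{theorem}

Both lower bounds compare one early value with many later thresholds. This does not happen in \emph{optimal stopping}, where $X_1,\dots,X_n$ are shown in order at no cost and only the current value can be accepted. For any $\tau\in\mathbb R^n$, not necessarily sorted, let $\Stop_\tau(\cdot)$ be the expected reward from accepting the first $X_i>\tau_i$. Backward induction shows that a rule of this form is optimal under $\D$.

\begin{theorem}\label{thm:stop}
For every $\tau$,
\[
|\Stop_\tau(\PP)-\Stop_\tau(\D)|\le\eps\cdot2^{O(\sqrt{\log(1/\eps)})}.
\]
For all sufficiently small $\eps$, there is an instance with an i.i.d.\ prior in which the optimal stopping value of $\PP$ is below that of $\D$ by $\eps\cdot2^{\Omega(\sqrt{\log(1/\eps)})}$.
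\end{theorem}

These theorems compare against what the prior promises. No algorithm can compete with $\OPT(\PP)$. To see this, take a free box with value $j/m^2$, where $j$ is uniform in $\{1,\dots,2m\}$, and a fair bit of cost $1/2$. Let the bit be the parity of $j$ under one distribution and the opposite parity under another. Both have optimum at least $1/4$. Their average is the product $\D$, which is within $1/(4m)$ of each and has optimum at most $2/m$.

One can, however, compete with the thresholds best suited to $\PP$.

\begin{corollary}\label{cor:regret}
We have $\sup_\tau W_\tau(\PP)-W_{\hat\sigma}(\PP)\le O(\sqrt\eps)$. When $n>\lceil1/(2\sqrt\eps)\rceil$, every algorithm that is not told $\PP$ falls short of $\sup_\tau W_\tau(\PP)$ by $\Omega(\sqrt\eps)$ on some instance.
\end{corollary}

\begin{proof}
Fix $\tau$ and let $\tau'=\tau^{\sqrt\eps}$. Under $\PP$, the algorithm $\alg_\tau$ opens a discarded box with probability at most $\sqrt\eps+\eps$, so $W_\tau(\PP)\le W_{\tau'}(\PP)+2\sqrt\eps$. A kept box is opened under $\PP$ with probability at least $a_i-\eps\ge(1-\sqrt\eps)a_i$. By Lemma~\ref{lm:value} below, the expected value collected by $\alg_{\tau'}$ changes by $O(\sqrt\eps)$ between $\D$ and $\PP$. Therefore
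\[
W_{\tau'}(\PP)\le(1-\sqrt\eps)W_{\tau'}(\D)+O(\sqrt\eps)\le\OPT(\D)+O(\sqrt\eps).
\]
Theorem~\ref{thm:weitzman} now gives the upper bound. The lower bound is Lemma~\ref{lm:lower}(c) with $K=\lceil1/(2\sqrt\eps)\rceil$.
\end{proof}

\subsection{Weitzman's rule}

We first show that if several simultaneous exceedances are rare under $\D$, then they are rare under $\PP$.

\begin{lemma}\label{lm:count}
Let $V$ and $1-Z_1,\dots,1-Z_m$ be orthants, and let $E=\{V=1,\ \sum_jZ_j\ge k\}$. Then $\PP(E)\le e^k(\D(E)+2^k\eps)$.
\end{lemma}

\begin{proof}
Color the indices $j$ independently and uniformly with $k$ colors. Let $f$ be the average, over colorings, of
\[
V\prod_{c=1}^k\Big(1-\prod_{j\text{ of color }c}(1-Z_j)\Big).
\]
Then $\|f\|\le2^k$. Any $k$ given indices get distinct colors with probability $k!/k^k\ge e^{-k}$, so $e^{-k}\mathbf 1_E\le f\le\mathbf 1_E$. The claim follows from $\E_\PP f\le\E_\D f+2^k\eps$.
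\end{proof}

Next we group the boxes. For an interval $B=[l,r]$ of kept boxes, define
\[
E_k(B)=\{Y_{l-1}\le\tau_l,\text{ and at least $k$ of }X_1,\dots,X_r\text{ exceed }\tau_r\}.
\]

\begin{lemma}\label{lm:blocks}
For $\eta\in(0,1]$, the kept boxes can be partitioned into at most $2+2/\eta$ intervals, called blocks, such that every block $B$ with more than one box satisfies
\[
\D(E_k(B))\le(3\eta)^k\quad\text{and}\quad\PP(E_k(B))\le O(\eta^k+\eps)\qquad\text{for }k=2,3.
\]
The partition does not depend on $\PP$.
\end{lemma}

\begin{proof}
Form the blocks from left to right. A block starting at $l$ ends at the largest $r\in[l,N]$ with $a_l^{1/3}-b_r^{1/3}\le\eta$, or at $r=l$ if there is no such index. If the block after the next one starts at $l'$, then $a_{l'}^{1/3}\le b_{r+1}^{1/3}<a_l^{1/3}-\eta$. This bounds the number of blocks.

Let $r>l$ and condition $\D$ on $Y_{l-1}\le\tau_l$. The values remain independent. At least one of $X_1,\dots,X_r$ exceeds $\tau_r$ with conditional probability
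\[
q=1-b_r/a_l\le3\big(1-(b_r/a_l)^{1/3}\big)\le3\eta\,a_l^{-1/3}.
\]
Reveal the values in order. After each exceedance, the chance of another is at most $q$. Hence $\D(E_k(B))\le a_lq^k\le(3\eta)^k$ for $k\le3$. Lemma~\ref{lm:count} gives the bound under $\PP$.
\end{proof}

\begin{lemma}\label{lm:value}
For any $\tau$ and $\delta>0$, the expected value collected by $\alg_{\tau^\delta}$, excluding costs, differs between $\D$ and $\PP$ by $O(\min\{n\eps,\sqrt\eps\})$.
\end{lemma}

\begin{proof}
It suffices to bound the change in the probability that the value exceeds $t$, and then integrate over $t\in[0,1]$. The indicator of this event is $\sum_{i\le N}f_i$, where
\[
f_i=\one{Y_{i-1}\le\min\{t,\tau_i\},\ X_i>t}.
\]
Since $\|f_i\|\le2$, the change is at most $2n\eps$.

For the second bound, take the blocks for $\eta=\sqrt\eps$. For $B=[l,r]$, let
\[
g_B=\one{Y_{l-1}\le\min\{t,\tau_l\},\ Y_r>t}.
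\]
Then $\|g_B\|\le2$ and $\sum_{i\in B}f_i\le g_B$, with equality if $l=r$. If the inequality is strict, the first box $i$ with $X_i>t$ lies in $B$ and is not opened. In that case $\tau_r\le\tau_i<Y_{i-1}\le t<X_i$, so $E_2(B)$ occurs. By~\eqref{eq:sandwich}, each of the $O(1/\sqrt\eps)$ blocks contributes $O(\eps)$.
\end{proof}

The costs are easier to control.

\begin{lemma}\label{lm:cost}
The boxes kept by $\hat\sigma$ satisfy $\sum_{i\le N}c_i\le\min\{n,1+\ln(1/\eps)\}$. Moreover, $0\le\OPT(\D)-W_{\hat\sigma}(\D)\le\eps$.
\end{lemma}

\begin{proof}
A kept box has $\sigma_i\ge0$, so $c_i\le\D(X_i>\sigma_i)\le1$. If $N\ge1$, then
\[
\eps\le a_N\le\prod_{i<N}\D(X_i\le\sigma_i)\le\exp\Big(-\sum_{i<N}c_i\Big).
\]
This proves the first claim. Under $\D$, truncation changes the run with probability at most $\eps$, and it then forfeits a value of at most $1$.
\end{proof}

The indicator that a given box is opened is an orthant. The expected cost of $\alg_{\hat\sigma}$ therefore changes by at most $\eps\sum_{i\le N}c_i$. Lemmas~\ref{lm:value} and~\ref{lm:cost} now give the upper bound in Theorem~\ref{thm:weitzman}.

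\subsection{Rounding the reservation prices}

The algorithm $\rnd$ keeps the same boxes as $\hat\sigma$ and forms the blocks of Lemma~\ref{lm:blocks} with $\eta=\eps^{1/3}$. Every box in a block $[l,r]$ receives the threshold $\sigma_r$. The blocks are visited in order, and the boxes within each block are visited in uniformly random order. The algorithm continues as long as the best value in hand is at most the next threshold.

We show that rounding loses little under $\D$, and that the rounded algorithm is stable.

\begin{lemma}\label{lm:roundloss}
The expected utility of $\rnd$ under $\D$ is at least $\OPT(\D)-\eps-9\eta^2$.
\end{lemma}

\begin{proof}
For a set $A$ of boxes, let $\kappa_A=\max(\{0\}\cup\{\kappa_i:i\in A\})$. Under $\D$, the decision to open box $i$ is independent of $X_i$. We may therefore charge $(X_i-\sigma_i)_+$ in place of $c_i$ without changing the expected utility.

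With these charges, the utility equals $\kappa_O$. This is clear if no opened box has $X_i>\sigma_i$. If one does, it is the last box opened and all earlier values are at most $\sigma_i$, so the utility is $\sigma_i=\kappa_O$. By Lemmas~\ref{lm:weitzman} and~\ref{lm:cost}, $\E_\D\kappa_{[N]}=W_{\hat\sigma}(\D)\ge\OPT(\D)-\eps$. It remains to bound $\kappa_{[N]}-\kappa_O$.

Suppose that $\kappa_{[N]}=\kappa_i>\kappa_O$, so that box $i$ is unopened. Let $B=[l,r]$ be the block of the first box that the algorithm declined to open. Some opened box $j\le r$ has $X_j>\sigma_r$, and so $\kappa_O\ge\sigma_r$. It follows that $\sigma_i>\sigma_r$ and $X_i>\sigma_r$, and hence $l\le i<r$. Every box $h<l$ was opened and has $\kappa_h<\kappa_i\le\sigma_l\le\sigma_h$, so $X_h<\sigma_l$. Thus $E_2(B)$ occurs, and $\kappa_{[N]}-\kappa_O\le\sigma_l-\sigma_r$. The expected gap is at most $9\eta^2\sum_B(\sigma_l-\sigma_r)\le9\eta^2$.
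\end{proof}

\begin{lemma}\label{lm:roundstable}
The expected utility of $\rnd$ differs between $\D$ and $\PP$ by $O(\eps^{2/3})$.
\end{lemma}

\begin{proof}
For each fixed order, the indicator that a box is opened is an orthant. By Lemma~\ref{lm:cost}, the expected cost changes by $O(\eps\log(1/\eps))$.

For the value, fix $t\in[0,1]$ and a block $B=[l,r]$. Put $\theta=\sigma_r$ and $V=\one{Y_{l-1}\le\min\{t,\theta\}}$. Let $f_B$ be the probability, over the random order, that the algorithm sees a value above $t$ for the first time in $B$. There are $O(\eps^{-1/3})$ blocks, so it suffices to show that $|\Delta(f_B)|=O(\eps)$.

If $t\le\theta$ or $l=r$, then $f_B=V\one{Y_r>t}$, which has weight at most $2$. Otherwise, let $\alpha$ count the values of $B$ in $(\theta,t]$, and let $\beta$ count those above $t$. The algorithm stops at the first of these $\alpha+\beta$ boxes. Hence $f_B=V\beta/(\alpha+\beta)$, where $0/0=0$.

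For $0\le y\le x\le1$, the function
\[
x^\alpha y^\beta=\prod_{i\in B}\Big(y+(x-y)\one{X_i\le t}+(1-x)\one{X_i\le\theta}\Big)
\]
has weight at most $1$. The six monomials of degree at most two are linearly independent on the triangle $0\le y\le x\le1$. Consequently the vectors $(x^\alpha y^\beta)_{\alpha+\beta\le2}$ span $\mathbb R^6$. We can therefore fix, independently of the instance, six points $(x_j,y_j)$ of the triangle and coefficients $\lambda_j$ such that
\[
g:=\sum_{j=1}^6\lambda_jx_j^\alpha y_j^\beta\quad\text{equals}\quad\frac{\beta}{\alpha+\beta}\quad\text{whenever }\alpha+\beta\le2.
\]
Then $\|Vg\|=O(1)$ and $|f_B-Vg|\le O(1)\,\mathbf 1_{E_3(B)}$. By~\eqref{eq:sandwich} and Lemma~\ref{lm:blocks}, $|\Delta(f_B)|=O(\eps+\eta^3)=O(\eps)$.
\end{proof}

Running $\alg_{\hat\sigma}$ when $n\le\eps^{-1/3}$ and $\rnd$ otherwise gives the upper bound in Theorem~\ref{thm:optimal}.

\subsection{Lower bounds for Pandora's box}

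One family of instances gives all three lower bounds. Fix $1\le K<n$ and put
\[
p=\frac1{2K},\qquad\gamma=\frac1{8K},\qquad\sigma_k=\frac{2K+1-2k}{4K}\quad(k=1,\dots,K).
\]
Consecutive $\sigma_k$ are $4\gamma$ apart. Under $\D$, box $k$ has value $1$ with probability $p$ and value $0$ otherwise. It costs $p(1-\sigma_k)$, so its reservation price is $\sigma_k$. Box $0$ is free, and $X_0$ is uniform on the $2K$ points $\sigma_k\pm\gamma\in(0,1/2)$. Any remaining boxes have value $0$ and cost $1$.

For $s\in[-1,1]^K$, define $\PP_s$ as follows. The law of $X_0$ is unchanged. Given $X_0=\sigma_k\pm\gamma$, the other values are independent, box $k$ has value $1$ with probability $p(1\pm s_k)$, and every other box follows its prior. In particular, $\PP_s$ has the same marginals as $\D$.

\begin{lemma}\label{lm:lower}
We have $d_K(\PP_s,\D)\le\max_k|s_k|/(4K^2)$, and the following hold.
\begin{enumerate}
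\item[(a)] If $s_k=4K^2\eps\le1$ for all $k$, then $W_\sigma(\PP_s)=W_{\hat\sigma}(\PP_s)\le\OPT(\D)-K\eps/4$.
\item[(b)] If in addition $32K^3\eps\le1$, then $\OPT(\PP_s)=W_\sigma(\PP_s)$.
\item[(c)] Every algorithm falls short of $\sup_\tau W_\tau(\PP_s)$ by $\Omega(1/K)$ for some $s\in\{-1,1\}^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the support, a nonzero orthant requires $X_0\le z$ and $X_j=0$ for all $j$ in some set $A\subseteq[K]$. The atom $\sigma_k\pm\gamma$, if it is at most $z$, contributes $\mp s_k\one{k\in A}(1-p)^{|A|-1}/(4K^2)$ to $\Delta$. These contributions cancel in pairs, and $z$ splits at most one pair. This bounds the distance.

(a) If $X_0=\sigma_k+\gamma$, then $\alg_\sigma$ does not open box $k$. If $X_0=\sigma_k-\gamma$, it opens box $k$ with probability $(1-p)^{k-1}\ge1/2$ and opens nothing after it. Hence, for every $s$,
\begin{equation}\label{eq:lower}
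W_\sigma(\PP_s)=\OPT(\D)-\sum_{k=1}^Kw_ks_k(1-\sigma_k+\gamma),\qquad w_k:=\frac{(1-p)^{k-1}}{4K^2}\ge\frac1{8K^2}.
\end{equation}
For the given $s$, the sum is at least $K\eps/4$. Truncation has no effect, because $a_k\ge1/(4K)\ge\eps$.

(b) Opening the free box first is without loss. Given $X_0$, the values are independent, so Lemma~\ref{lm:weitzman} applies. Given $X_0=\sigma_k\pm\gamma$, only the price of box $k$ changes, and it becomes
\[
\sigma_k\pm\frac{s_k(1-\sigma_k)}{1\pm s_k}.
\]
Since $s_k\le\gamma<\sigma_k$, this price moves by less than $\gamma$. It crosses neither $X_0$ nor another price, so $\alg_\sigma$ remains optimal.

(c) Draw $s$ uniformly from $\{-1,1\}^K$. The average of $\PP_s$ is $\D$, so the average utility of any fixed algorithm is at most $\OPT(\D)$. Given $s$, obtain $\tau$ from $\sigma$ by lowering $\sigma_k$ by $2\gamma$ whenever $s_k=1$. Its only effect is to skip box $k$ when $X_0=\sigma_k-\gamma$. Computing as in~\eqref{eq:lower},
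\[
W_\tau(\PP_s)-\OPT(\D)=\sum_{k:\,s_k=-1}w_k(1-\sigma_k+\gamma)-\sum_{k:\,s_k=1}w_k\gamma.
\]
The average of the right side is at least $\frac12(\frac12-\frac18)\sum_kw_k\ge3/(128K)$.
\end{proof}

Taking $K=\min\{n-1,\lfloor(4\eps)^{-1/2}\rfloor\}$ in (a) completes Theorem~\ref{thm:weitzman}. Taking $K=\min\{n-1,\lfloor(32\eps)^{-1/3}\rfloor\}$ in (a) and (b) completes Theorem~\ref{thm:optimal}.

\subsection{Stopping without recall}\label{sec:stop}

The upper bound in Theorem~\ref{thm:stop} rests on the following fact: when few variables can be nonzero at once, control of orthants gives control of products of linear forms.

\begin{lemma}\label{lm:forms}
Let $\nu$ be a finite signed measure with $|\nu(f)|\le\eps'$ for every orthant $f$. Let $1-U_1,\dots,1-U_m$ be orthants, and suppose that $\nu$ is concentrated on $\{\sum_jU_j\le d\}$, where $d\ge1$ is an integer. For disjoint sets $C_1,\dots,C_k\subseteq[m]$ and $w\in[-1,1]^m$,
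\[
\Big|\nu\Big(\prod_{c=1}^k\sum_{j\in C_c}w_jU_j\Big)\Big|\le(16e)^d\eps'.
\]
\end{lemma}

\begin{proof}
The left side vanishes if $k>d$, so assume $k\le d$. The polynomial $Q(u)=\nu(\prod_j(1-u_jU_j))$ has degree at most $d$. For $u\in[0,1]^m$ the product is a convex combination of orthants, so $|Q(u)|\le\eps'$.

Let $Q_k$ be the homogeneous part of $Q$ of degree $k$. Then $Q_k(u)$ is the coefficient of $z^k$ in $Q(zu)$. Interpolate at $z=0,1/d,\dots,1$. The coefficients of the Lagrange polynomial $\prod_{i\ne j}(dz-i)/(j-i)$ are at most $(2d)^d/(j!(d-j)!)$ in absolute value. Summing over $j$ gives $|Q_k(u)|\le(4d)^d\eps'/d!\le(4e)^d\eps'$ on $[0,1]^m$.

Suppose that $w\ge0$. For $A\subseteq[k]$, let $w^A$ agree with $w$ on $\bigcup_{c\in A}C_c$ and vanish elsewhere. The sum $\sum_A(-1)^{|A|}Q_k(w^A)$ retains exactly the monomials with one variable from each class. Up to sign it is the quantity in the lemma, which is thus at most $2^k(4e)^d\eps'$. For general $w$, splitting each linear form into its positive and negative parts costs another factor $2^k$.
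\end{proof}

Put $M=\lceil\log_2(1/\eps)\rceil$ and $d=\lceil\sqrt M\rceil$. Fix $t\in[0,1]$ and let
\[
Z_i=\one{X_i>\tau_i},\qquad H_i=\one{X_i>\max\{\tau_i,t\}},\qquad p_i=\E_\D Z_i.
\]
The indicator that the reward exceeds $t$ is $\sum_iH_i\prod_{j<i}(1-Z_j)$. We first handle a short stretch of this sum.

\begin{lemma}\label{lm:window}
Let $I$ be an interval of indices with $\sum_{i\in I}p_i\le2^{-d}$, let $V$ be an orthant, and let $\Phi=\sum_{i\in I}H_i\prod_{j\in I,\,j<i}(1-Z_j)$. Then $|\Delta(V\Phi)|\le2^{O(d)}\eps$.
\end{lemma}

\begin{proof}
All indices in this proof lie in $I$. Let $G=\one{\sum_iZ_i\le d}$ and $\nu(f)=\Delta(VGf)$. We have $\D(G=0)\le2^{-d(d+1)}\le\eps$, so Lemma~\ref{lm:count} gives $\PP(G=0)\le2^{O(d)}\eps$. Consequently $|\nu(f)|\le2^{O(d)}\eps$ for every orthant $f$. Since $0\le\Phi\le1$, it suffices to bound $\nu(\Phi)$.

\emph{A dyadic expansion.} Place index $i$ at $x_i=2\sum_{j<i}p_j\in[0,1)$. A \emph{cell of level $\ell$} is an interval $[a2^{-\ell},(a+1)2^{-\ell})$ with $a$ an integer. For a cell $J$, let $U_J$ indicate that $Z_j=1$ for some $j$ placed in $J$. Then $1-U_J$ is an orthant.

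If the $\ell$th binary digit of $x_i$ is $1$, let $J_\ell(i)$ be the left sibling of the level-$\ell$ cell containing $x_i$, and put $y_\ell(i)=U_{J_\ell(i)}$. Otherwise put $y_\ell(i)=0$. For fixed $i$, the cells $J_\ell(i)$ are disjoint. The indices $j$ placed in $J_\ell(i)$ precede $i$, and their $p_j$ sum to at most $2^{-\ell}$. Every $j<i$ is placed either in some $J_\ell(i)$ with $\ell\le M$, or in the same level-$M$ cell as $i$.

For $S\subseteq[M]$, write $\Sigma S$ for the sum of its elements. Define
\[
T_S=\sum_iH_i\prod_{\ell\in S}y_\ell(i),\qquad T_*=\sum_{\substack{j<i\text{ in the same}\\\text{level-$M$ cell}}}Z_iZ_j.
\]
By independence, $\E_\D T_S\le2^{-\Sigma S}$ and $\E_\D T_*\le2^{-M}$.

The function $\Phi$ is within $T_*$ of $\sum_iH_i\prod_{\ell\le M}(1-y_\ell(i))$. Expand each product as a sum over subsets of $[M]$. Group the subsets whose sum exceeds $M$ according to their shortest initial segment $S$ with $\Sigma S>M$. Such a segment has $\Sigma S\le2M$, and its group adds up to
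\[
(-1)^{|S|}\prod_{\ell\in S}y_\ell(i)\prod_{\max S<\ell\le M}(1-y_\ell(i)).
\]
Therefore
\begin{equation}\label{eq:expansion}
\Big|\Phi-\sum_{\Sigma S\le M}(-1)^{|S|}T_S\Big|\le R:=T_*+\sum_{M<\Sigma S\le2M}T_S.
\end{equation}
The number of sets with $\Sigma S\le2M$ is at most
\[
\sum_{S\subseteq[M]}e^{(2M-\Sigma S)/\sqrt M}\le e^{2\sqrt M}\prod_{\ell\ge1}\big(1+e^{-\ell/\sqrt M}\big)\le e^{3\sqrt M}.
\]
In particular, $\E_\D R\le2^{O(d)}\eps$.

\emph{Each term is stable.} Fix $S$. Call $i$ \emph{eligible} if $x_i$ has digit $1$ at every position in $S$. For $\ell\in S$, let $\mathcal C_\ell$ be the set of cells $J_\ell(i)$ with $i$ eligible. Give the cells independent uniform signs $\xi_J$. Then
\[
T_S=\E_\xi\Big[\Big(\sum_{i\text{ eligible}}H_i\prod_{\ell\in S}\xi_{J_\ell(i)}\Big)\prod_{\ell\in S}\sum_{J\in\mathcal C_\ell}\xi_JU_J\Big].
\]
A cell in $\mathcal C_\ell$ has digit $0$ at position $\ell$ and digit $1$ at every earlier position of $S$. These cells are therefore pairwise disjoint, even across levels, and they contain no eligible index. When $G=1$, at most $d$ of the variables $H_i$ and $U_J$ in the display equal $1$. Applying Lemma~\ref{lm:forms} for each $\xi$ gives $|\nu(T_S)|\le2^{O(d)}\eps$.

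For $T_*$, assign the indices independently and uniformly to two classes $C_1,C_2$. Give the level-$M$ cells independent uniform signs, and let $\xi_i$ be the sign of the cell containing $x_i$. Then
\[
T_*=2\,\E\Big[\Big(\sum_{i\in C_1}\xi_iZ_i\Big)\Big(\sum_{i\in C_2}\xi_iZ_i\Big)\Big],
\]
where the expectation is over the classes and signs. Lemma~\ref{lm:forms} gives $|\nu(T_*)|\le2^{O(d)}\eps$.

Finally, $\E_\PP[VGR]+\E_\D[VGR]\le|\nu(R)|+2\E_\D R$. By~\eqref{eq:expansion},
\[
|\nu(\Phi)|\le\sum_{\Sigma S\le M}|\nu(T_S)|+|\nu(R)|+2\E_\D R\le2^{O(d)}\eps.\qedhere
\]
\end{proof}

Return to the full sum $\sum_iH_i\prod_{j<i}(1-Z_j)$. If the partial sums of the $p_i$ reach $M$, delete all terms after the first index at which they do. The deleted terms are together bounded by an orthant of $\D$-mean at most $e^{-M}\le\eps$, so they contribute $O(\eps)$ to $\Delta$.

The remaining $p_i$ sum to at most $M+1$. Split their indices greedily into $O(M2^d)$ intervals, each of which is a singleton or has $\sum p_i\le2^{-d}$. A singleton contributes a term of weight at most $2$. Any other interval is covered by Lemma~\ref{lm:window}, with $V$ the product of $1-Z_j$ over the earlier indices. Summing over the intervals and integrating over $t$ proves the upper bound in Theorem~\ref{thm:stop}.

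For the lower bound, we build a perturbation that orthants barely detect. Let $F(X)$ be the first nonzero coordinate of $X$, with $F(0)=0$.

\begin{lemma}\label{lm:gadget}
For every $k\ge0$ there is a signed measure $\mu_k$ on $\{0,\frac12,1\}^{n_k}$, where $n_k=2^{k+2}-3$, with the following properties. It has total mass $0$, its absolute masses sum to at most $2^{k+1}$, and it is supported on vectors with exactly $k+1$ nonzero coordinates. Moreover,
\[
\mu_k(F)=-\tfrac12\qquad\text{and}\qquad|\mu_k(f)|\le(2/3)^k\quad\text{for every orthant }f.
\]
\end{lemma}

\begin{proof}
Let $\mu_0$ put mass $1$ on $\frac12$ and mass $-1$ on $1$. For $k\ge1$, arrange the coordinates in the order $x,A,y,B,z$. Here $x,y,z$ are single coordinates, and $A,B$ are groups of $n_{k-1}$ coordinates. Let $[v,C]$ be the measure that has value $1$ at coordinate $v$, a copy of $\mu_{k-1}$ on the group $C$, and zeros elsewhere. Define
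\[
3\mu_k=\big([y,A]-[x,A]\big)+\big([z,B]-[y,B]\big)+\big([z,A]-[x,A]\big).
\]
The claims about mass and support follow by induction.

In each added term, $v$ comes after $C$, so $F$ integrates to $-\frac12$. In each subtracted term, $v$ comes before $C$, so $F$ is constant and integrates to $0$. Thus $\mu_k(F)=-\frac12$.

An orthant with a negative bound vanishes. For any other orthant $f$, let $g_v\in\{0,1\}$ indicate that $f$ permits the value $1$ at $v$. By induction,
\[
3|\mu_k(f)|\le\big(|g_y-g_x|+|g_z-g_y|+|g_z-g_x|\big)(2/3)^{k-1}.
\]
Two of the three bits must agree, so the sum in parentheses is at most $2$.
\end{proof}

Let $\eps\le2^{-25}$, and put $k=\lfloor\sqrt{\log_2(1/\eps)}\rfloor-5$ and $p=2^{-k-6}$. Under $\D$, each of $n_k$ independent values equals $\frac12$ with probability $p$, equals $1$ with probability $p$, and is otherwise $0$. Set
\[
\PP=\D+\eps(3/2)^k\mu_k.
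\]
Since $2pn_k<1/8$, every vector in the support of $\mu_k$ has $\D$-probability at least $p^{k+1}/2$. Since $\eps\le2^{-(k+5)^2}$, its probability changes by at most $2\cdot3^k\eps\le p^{k+1}/4$. Hence $\PP$ is a distribution with $\frac12\D\le\PP\le\frac32\D$, and Lemma~\ref{lm:gadget} gives $d_K(\PP,\D)\le\eps$.

Conditional probabilities under $\PP$ are at most three times those under $\D$. After any history, the chance of a later nonzero value is therefore below $3/8$ under either distribution. Every nonzero value is at least $\frac12$, so accepting the first one is optimal under both. The two optimal stopping values differ by
\[
\E_\D F-\E_\PP F=\tfrac12\,\eps\,(3/2)^k=\eps\cdot2^{\Omega(\sqrt{\log(1/\eps)})},
\]
which completes the proof of Theorem~\ref{thm:stop}.

\end{document}
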